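# LOCATING THE MAXIMUM OF A STATIONARY GAUSSIAN SEQUENCE WHOSE SPECTRAL DENSITY HAS ZEROS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X_j$ be a stationary Gaussian sequence whose covariance satisfies $j^\alpha r_j\to a>0$, with $\alpha>1$. We ask whether this decay determines the number of sequential observations needed to locate the maximum of $X_1,\dots,X_n$. It does not. The exponents $\kappa$ for which this number can be $n(\log n)^{-\kappa+o(1)}$ form exactly the interval $[1/(2\alpha),1/\alpha]$. For decreasing covariances they form $[1/(2\alpha),1/(\alpha+1)]$. The value $1/(2\alpha)$, asserted in general by Lacey, is correct if the spectral density is of class $C^{2\alpha-1}$ near its zeros, and no smaller Hölder exponent suffices. The lower bounds rest on a prediction inequality which allows the density to vanish on an arbitrary set.

## 1. Introduction

Throughout, $X_j$, $j\in\mathbb Z$, is a mean-zero stationary Gaussian sequence with covariance $r_j=\mathbb EX_0X_j$ and $r_0=1$. Write $X_n^*$ for the largest of $X_1,\dots,X_n$, and $j_n^*$ for its site. A sequential search of length $v$ observes $X$ at sites $k_1,\dots,k_v\in\{1,\dots,n\}$, each chosen with knowledge of the covariance and of the values already seen. It succeeds if one of these sites is $j_n^*$. Let $s(n,v)$ be the supremum of the success probabilities, and put

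$$Q_n(p)=\min\{v: s(n,v)\ge p\}.$$

We say that $X$ has *exponent* $\kappa$ if $Q_n(p)=n(\log n)^{-\kappa+o(1)}$ for every $0<p<1$.

Our covariances will be summable, so the spectral density

$$f(\lambda)=\sum_j r_je^{ij\lambda}$$

is continuous on the circle $\mathbb T$. Write $\gamma>0$ as $d+\theta$, with $d\ge 0$ an integer and $0<\theta\le1$. A function is of class $C^\gamma$ if its $d$th derivative is Hölder continuous with exponent $\theta$. We say that $f$ is *$C^\gamma$ near its zeros* if this holds on an open set containing $\{f=0\}$. The condition is vacuous when $f>0$.

Our results have the following consequence.

**(1.1) Corollary.** *Fix $\alpha>1$, and consider the sequences for which $j^\alpha r_j$ has a finite positive limit.*

*(i) Each of them satisfies, for $0<p<1$,*

$$n(\log n)^{-1/\alpha-o(1)}\le Q_n(p)\le n(\log n)^{-1/(2\alpha)+o(1)}.$$

*Every $\kappa\in[1/(2\alpha),1/\alpha]$ is the exponent of one of them.*

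*(ii) If $r_0\ge r_1\ge\cdots$, then $1/\alpha$ may be replaced by $1/(\alpha+1)$ in the lower bound. Every $\kappa\in[1/(2\alpha),1/(\alpha+1)]$ occurs with a strictly decreasing covariance.*

*(iii) If $f$ is $C^{2\alpha-1}$ near its zeros, the exponent is $1/(2\alpha)$. This becomes false if $2\alpha-1$ is replaced by any smaller positive number.*

The search problem is due to Hajek [H], who found $Q_n(p)\sim pn\log(1/\rho)/\log\log n$ for $r_j=\rho^{|j|}$. Lacey [L] took up power laws by means of covering and packing numbers, and the upper bound in (i) is his. His Corollary 1.3 also asserts a matching lower bound for all the sequences above.

That lower bound, (1.5) of [L], is false as stated, even for decreasing covariances. For $\alpha=2$ it predicts the exponent $1/4$, whereas $1/3$ occurs with decreasing $r_j$, and $1/2$ without that restriction. Part (iii) gives a hypothesis under which the predicted exponent is right. Later work on optimizing Gaussian processes over large domains, such as [WSK], bounds the height a search can reach and does not resolve these logarithmic factors.

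We came to the question through (3.6) of [L], where the observed sites are taken to be far apart. Can it pay to observe adjacent sites before anything large has been seen? Here is why it can. The maximum has height about $M=(2\log n)^{1/2}$. Suppose $X$ has a component of small variance $\delta$ which stays coherent over a long stretch. The maximum shifts this component by about $M\delta$ along the stretch. A single observation has noise of size one, and detects the shift only if $\delta\gtrsim M^{-1}$. But if the component lies in a deep valley of the spectrum, a short run of observations can filter out everything else. The noise drops to $\sqrt\delta$, and $\delta\gtrsim M^{-2}$ is enough. The two bounds in (i) correspond to the covering numbers of [L] at these two levels of correlation.

The quantity that we use in place of covering numbers is the explained variance

$$V_j(S)=\operatorname{Var}\mathbb E(X_j\mid X_x,\ x\in S),\qquad S\subset\mathbb Z\text{ finite}.$$

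Our main estimate, (3.2) below, is this. If $r_j=O(j^{-\alpha})$, $\alpha>1$, and $f$ is $C^\gamma$ near its zeros, then

$$\#\{j:V_j(S)>u\}\le C|S|\,u^{-\max\{1/(2\alpha),\,1/(1+\gamma)\}}.$$

For $f>0$ this is elementary, since $V_j(S)\le(\min f)^{-1}\sum_{x\in S}r_{j-x}^2$. The difficulty is that zeros of $f$ can make the covariance matrix of the observations exponentially ill conditioned. We know of no earlier bound of this kind that allows zeros.

Section 2 constructs the sequences and the searches. Section 3 proves the lower bounds and the corollary. The two-stage form of our searches is Hajek's. That deep spectral zeros aid prediction is classical; see [R], and [D] for explicit filters. Lemma (3.7) is a trace argument in the manner of Landau [La]. Lemma (3.8) is a known inequality for exponential sums [BE], [EMM], whose short proof we include. The new ingredients are the examples and the way these tools are combined with Lemma (3.9) to prove (3.2).

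## 2. Sufficiency

Let $dm=d\lambda/2\pi$, $e_j(\lambda)=e^{ij\lambda}$ and $\hat F(j)=\int F\bar e_j\,dm$. Let $E_S$ be the complex span of $\{e_x:x\in S\}$. The map $X_j\mapsto e_j$ is an isometry into $L^2(f\,dm)$, so

$$V_j(S)=\sup_{0\ne q\in E_S}\frac{\left|\int e_j\bar q f\,dm\right|^2}{\int|q|^2f\,dm}.\tag{2.1}$$

Let $\Psi$ be the standard normal tail. We use Berman's theorem ([LLR], Theorem 4.3.3): if $r_j\log j\to0$, $\tau>0$, and $b=b_n$ is defined by $n\Psi(b)=\tau$, then

$$\mathbb P(X_n^*\le b)\to e^{-\tau}.\tag{2.2}$$

Here $b^2\sim2\log n$. Positive constants $c,C$ may depend on the process, but never on $n$, $S$, $j$ or the scale parameters.

**(2.3) Theorem.** *Let $\alpha>1$ and $\alpha\le\beta\le2\alpha$. There is a sequence with $j^\alpha r_j\to a>0$ which has the following properties.*

*(a) The density $f$ vanishes only at $\pi$, is $C^{\beta-1}$ near $\pi$, and has an integrable logarithm.*

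*(b) If $\beta\ge\alpha+1$, then $r_0>r_1>r_2>\cdots$.*

*(c) $s(n,v_n)\to1$ for $v_n=\lfloor n(\log\log n)^{15}(\log n)^{-1/\beta}\rfloor$.*

By (a) and Szegő's theorem, these sequences are purely nondeterministic. The search comes from a general lemma. Put $u_n=16\log\log n/\log n$.

**(2.4) Lemma.** *Assume $r_j\log j\to0$. Suppose that $S_n\subset\{1,\dots,n\}$ and $V_j(S_n)\ge u_n$ for $1\le j\le n$. Then $s(n,|S_n|+\lceil n/\log n\rceil)\to1$.*

**Proof.** Observe $X$ on $S_n$ and compute

$$Y_j=V_j(S_n)^{-1/2}\,\mathbb E(X_j\mid X_x,\ x\in S_n).$$

This is a standard normal variable whose correlation with $X_j$ is at least $\sqrt{u_n}$. Let $y=2(\log\log n)^{1/2}$, and observe the sites with $Y_j>y$ until the budget is spent. Since $\Psi(y)\le(\log n)^{-2}$, the probability that there are more than $n/\log n$ such sites is at most $1/\log n$.

Fix $\tau$ and take $b$ as in (2.2). For large $n$ we have $b\sqrt{u_n}\ge2y$. Given any value of $X_j$ above $b$, the variable $Y_j$ is therefore normal with mean at least $2y$ and variance at most one. Hence

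$$\mathbb P(X_j>b,\ Y_j\le y)\le\Psi(b)\Psi(y).$$

The search fails with probability at most

$$\mathbb P(X_n^*\le b)+\tau\Psi(y)+1/\log n=e^{-\tau}+o(1).$$

Now let $\tau\to\infty$. ∎

The lemma recovers Lacey's upper bound. Suppose $j^\alpha r_j\to a>0$, and let $S_n$ consist of the multiples of $L=\lfloor cu_n^{-1/(2\alpha)}\rfloor$ in $\{1,\dots,n\}$. Each $j\le n$ has some $x\in S_n$ with $L\le|j-x|\le2L$. If $c$ is small, then $V_j(S_n)\ge r_{j-x}^2\ge u_n$. So for $\alpha>1$ and large $n$,

$$Q_n(p)\le Cn\left(\frac{\log\log n}{\log n}\right)^{1/(2\alpha)}.\tag{2.5}$$

**Proof of (2.3).** We first build a decreasing covariance with a spectral gap, and then place narrow peaks in the gap.

Let $\zeta\ne0$ be a real even Schwartz function whose Fourier transform is supported in $[-\frac14,\frac14]$. Set

$$h_0(x)=\int_x^\infty t\,\zeta(t)^2dt,\qquad h=h_0*h_0.$$

Then $h_0$ is an even Schwartz function with spectrum in $[-\frac12,\frac12]$. It is positive and strictly decreasing on $[0,\infty)$, because $\zeta$ is analytic. Thus $h$ is positive and even, its Fourier transform is nonnegative and supported in $[-\frac12,\frac12]$, and

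$$h'(x)=\int_0^\infty h_0'(t)\{h_0(x-t)-h_0(x+t)\}\,dt<0,\qquad x>0.$$

Define $R(x)=\int_0^1h(tx)t^{\alpha-1}dt$. This is the Fourier transform of an even positive measure on $[-\frac12,\frac12]$. For $x>0$,

$$R(x)=x^{-\alpha}\int_0^xh(t)t^{\alpha-1}dt,\qquad -R'(x)=x^{-\alpha-1}\int_0^x|h'(t)|t^\alpha dt.$$

So $j^\alpha R(j)$ has a positive limit, and

$$R(j)-R(j+1)\ge c(1+j)^{-\alpha-1},\qquad j\ge0.\tag{2.6}$$

The density $f_0=\sum_jR(j)e_j$ is continuous, nonnegative, and zero for $\frac12\le|\lambda|\le\pi$.

Next put

$$\lambda_k=\pi-k^{-4},\qquad \ell_k=2^k,\qquad \delta_k=k^{-2}\ell_k^{-\beta},\qquad J_k=[\lambda_k-k^{-5},\lambda_k+k^{-5}].$$

Since $\lambda_{k+1}-\lambda_k\sim4k^{-5}$, we can choose $k_0$ so that for $k\ge k_0$ the arcs $J_k$ are disjoint subsets of $(1,\pi)$ and $\ell_k^{-1}<k^{-5}$. Take a smooth even $\varphi\ge0$, supported in $[-1,1]$, with integral $2\pi$. On $[-\pi,\pi]$ let

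$$g_k(\lambda)=\delta_k\ell_k\,\varphi(\ell_k(\lambda-\lambda_k)),\qquad w(\lambda)=\exp\left(-|\cos(\lambda/2)|^{-1/2}\right),$$

$$g(\lambda)=w(\lambda)+\sum_{k\ge k_0}\{g_k(\lambda)+g_k(-\lambda)\}.$$

Thus $g_k$ is supported in $J_k$ and $\int g_k\,dm=\delta_k$. The function $w$ is smooth on $\mathbb T$, vanishes only at $\pi$, and has an integrable logarithm. We take

$$f=A(f_0+\eta g),$$

where $\eta>0$ is small and $A$ is chosen so that $r_0=1$.

For a fixed Schwartz function $\Phi$,

$$\hat g(j)=\hat w(j)+2\sum_{k\ge k_0}k^{-2}\ell_k^{-\beta}\cos(j\lambda_k)\,\Phi(j/\ell_k).$$

Dominated convergence gives $\hat g(j)=o(|j|^{-\beta})$. As $\beta\ge\alpha$, the limit of $j^\alpha r_j$ exists and is positive. Also $\sum_j|j|^{\beta-1}|\Phi(j/\ell_k)|\le C\ell_k^\beta$, so $\sum_j|j|^{\beta-1}|\hat g(j)|<\infty$ and $g\in C^{\beta-1}$. This proves (a). If $\beta\ge\alpha+1$, then (2.6) gives (b) for small $\eta$.

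For (c), let $k$ be large and $N=k^{12}$. Consider the filter

$$W(\lambda)=\cos^{2N}\left(\frac{\lambda-\lambda_k}{2}\right).$$

It is a trigonometric polynomial of degree $N$ with $0\le W\le1$. On the support of $g_k$ we have $W\ge(1-4^{-k})^N\ge\frac12$. Outside $J_k$ we have $W\le e^{-cNk^{-10}}=e^{-ck^2}$. On $J_k$ we have $f=A\eta(g_k+w)$ and $w\le e^{-k^2}$. Therefore, uniformly on $\mathbb T$,

$$Wf=A\eta\,Wg_k+O(e^{-ck^2}).$$

The error is $o(\delta_k)$.

Suppose that $S$ contains the run $\{t-N,\dots,t+N\}$ and that $|j-t|\le\ell_k$. Then $q=e_tW$ belongs to $E_S$, and $\int|q|^2f\,dm\le C\delta_k$. On the support of $g_k$ we have $|(j-t)(\lambda-\lambda_k)|\le1$. Hence

$$\left|\int e_j\bar qf\,dm\right|\ge A\eta\cos(1)\int Wg_k\,dm-o(\delta_k)\ge c\delta_k.$$

By (2.1), $V_j(S)\ge c_0\delta_k$ for a constant $c_0>0$.

Given $n$, take the largest $k$ with $c_0\delta_k\ge u_n$. Then

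$$k\asymp\log\log n,\qquad \ell_k^\beta\asymp\frac{\log n}{(\log\log n)^3}.$$

Let $S_n\subset\{1,\dots,n\}$ be a union of at most $2n/\ell_k$ runs of length $2N+1$, placed so that every site is within $\ell_k$ of the center of a run. Then

$$|S_n|\le Cn(\log\log n)^{12+3/\beta}(\log n)^{-1/\beta}.$$

Since $\beta>1$, Lemma (2.4) gives (c). ∎

## 3. Necessity

**(3.1) Theorem.** *Assume that $r_j=O(j^{-\alpha})$ for some $\alpha>1$, and that $f$ is $C^\gamma$ near its zeros for some $\gamma>0$. Let*

$$\kappa=\max\left\{\frac1{2\alpha},\frac1{1+\gamma}\right\}.$$

*Then for every finite $S\subset\mathbb Z$ and $0<u\le1$,*

$$\#\{j\in\mathbb Z:V_j(S)>u\}\le C|S|u^{-\kappa}.\tag{3.2}$$

*For each $0<p<1$ there is $c_p>0$ such that, for large $n$,*

$$Q_n(p)\ge c_p\,n(\log n)^{-\kappa}.\tag{3.3}$$

For $\gamma\ge\alpha-1$ the exponent $\kappa$ is best possible, by Theorem (2.3) with $\beta=\min\{2\alpha,1+\gamma\}$.

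**Proof.** We begin by deducing (3.3) from (3.2), using the stopped likelihood ratio familiar from sequential analysis.

Consider a search of length $v\le\epsilon n(\log n)^{-\kappa}$. Let $S_t=\{k_1,\dots,k_t\}$, and let $\mathcal F_t$ be generated by the first $t$ observations. The site $k_{t+1}$ is $\mathcal F_t$-measurable. By induction on $t$, the conditional law of $X$ given $\mathcal F_t$ is the Gaussian law obtained by treating $S_t$ as a fixed set. In particular $X_j$ has conditional variance $1-V_j(S_t)$.

Put $u=1/\log n$ and $A_j=\{V_j(S_v)>u\}$. Applying (3.2) to each realization of $S_v$ gives

$$\sum_{j=1}^n\mathbb P(A_j)\le C\epsilon n.\tag{3.4}$$

Fix $j$, and let $T$ be the largest $t\in\{0,\dots,v\}$ with $V_j(S_t)\le u$. The sequence $V_j(S_t)$ is nondecreasing and is known one step in advance. So $T$ is a stopping time and $A_j=\{T<v\}\in\mathcal F_T$. Write $\mu=\mathbb E(X_j\mid\mathcal F_T)$ and $V=V_j(S_T)\le u$. For real $z$,

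$$\mathbb E\,e^{z\mu-z^2V/2}=\mathbb E\,e^{zX_j-z^2/2}=1,$$

and hence $\mathbb Ee^{z\mu}\le e^{z^2u/2}$.

Take $b$ as in (2.2), with $n$ so large that $1\le b^2\le3\log n$. On $[0,b]$ we have $-(\log\Psi)'\le b+1\le2b$. It follows that

$$\mathbb P(X_j>b\mid\mathcal F_T)\le2\Psi(b)\,e^{2b\max(\mu,0)}.$$

Indeed, for $\mu\le b$ the left side is at most $\Psi(b-\mu)$, while for $\mu>b$ the right side is at least $2\Psi(0)=1$. By Cauchy–Schwarz,

$$\mathbb P(X_j>b,\ A_j)\le2\Psi(b)\,(1+e^{8b^2u})^{1/2}\,\mathbb P(A_j)^{1/2}\le C\Psi(b)\,\mathbb P(A_j)^{1/2}.$$

If the site $j$ is observed, then $V_j(S_v)=1$ and $A_j$ occurs. By (3.4), the success probability is therefore at most

$$\mathbb P(X_n^*\le b)+\sum_{j=1}^n\mathbb P(X_j>b,\ A_j)\le e^{-\tau}+o(1)+C\tau\sqrt\epsilon,$$

uniformly over searches. Choosing first $\tau$ large and then $\epsilon$ small proves (3.3).

We turn to (3.2). Fix a nonempty finite $S$, and for $F\in L^2(\mathbb T)$ define the seminorm

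$$\|F\|_S=\sup\left\{\left|\int F\bar q\,dm\right|:\ q\in E_S,\ \int|q|^2f\,dm\le1\right\}.$$

By (2.1), $V_j(S)=\|e_jf\|_S^2$. The seminorm depends only on the values of $\hat F$ on $S$. If $F$ vanishes wherever $f$ does, Cauchy–Schwarz gives

$$\|F\|_S^2\le\int_{\{f>0\}}|F|^2f^{-1}\,dm.\tag{3.5}$$

We also have

$$|F|^2\le Kf\quad\Longrightarrow\quad\sum_{j\in\mathbb Z}\|e_jF\|_S^2\le K|S|.\tag{3.6}$$

To see this, let $(q_\nu)$ be an orthonormal basis of $E_S$ in $L^2(f\,dm)$. Then $\|e_jF\|_S^2=\sum_\nu|\int e_jF\bar q_\nu\,dm|^2$. By Parseval's identity, the sum over $j$ is $\sum_\nu\int|F|^2|q_\nu|^2dm\le K|S|$.

We shall replace $e_jf$ by smaller functions having the same Fourier coefficients on $S$. This takes three lemmas. The first provides, for most $j$, a band-limited function which equals one at $j$ and vanishes on all of $S$.

**(3.7) Lemma.** *For $L\ge1$ there is a set $B\subset\mathbb Z$, with $|B|\le2\pi L|S|$, which has the following property. For each $j\notin B$ there is a function $\omega_j$ supported in $[-1/L,1/L]$, with $\int|\omega_j|\,d\lambda\le2$, whose transform $\Omega_j(y)=\int\omega_j(\lambda)e^{-iy\lambda}d\lambda$ satisfies*

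$$\Omega_j(0)=1,\qquad\Omega_j(x-j)=0\quad(x\in S).$$

**Proof.** Work in $L^2$ of the uniform probability measure on $[-1/L,1/L]$, and let $\Pi$ be the orthogonal projection onto $E_S$. For a unit vector $q$, Parseval's identity gives $\sum_j|\langle e_j,q\rangle|^2=\pi L$. Hence $\sum_j\|\Pi e_j\|^2=\pi L|S|$, and we may take $B=\{j:\|\Pi e_j\|^2>\frac12\}$.

For $j\notin B$, put $z=e_j-\Pi e_j$, so that $\|z\|^2\ge\frac12$. On the interval let $\omega_j=\frac L2\|z\|^{-2}z\bar e_j$. Then $\int|\omega_j|\,d\lambda\le\|z\|^{-1}\le\sqrt2$ and $\Omega_j(y)=\langle z,e_{j+y}\rangle/\|z\|^2$. ∎

**(3.8) Lemma.** *For $0<\sigma<1$ there is $U\in L^2(\mathbb T)$, supported in $[-\sigma,\sigma]$, with $\hat U=1$ on $S$ and $\sum_x|\hat U(x)|^2\le2\pi|S|/\sigma$.*

**Proof.** Let $(q_\nu)$ be an orthonormal basis of $E_S$ in $L^2([0,\sigma],dm)$. The function $\sum_\nu|q_\nu|^2$ has integral $|S|$, so it is at most $2\pi|S|/\sigma$ at some $t\in[0,\sigma]$. Thus $|q(t)|^2\le(2\pi|S|/\sigma)\int_0^\sigma|q|^2dm$ for $q\in E_S$. Since $E_S$ is translation invariant,

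$$|q(0)|^2\le\frac{2\pi|S|}{\sigma}\int_{-\sigma}^\sigma|q|^2dm,\qquad q\in E_S.$$

Let $U$ represent the functional $q\mapsto q(0)$ on $E_S\subset L^2([-\sigma,\sigma],dm)$, and extend it by zero. ∎

Taylor approximation would not serve near the zeros, because (3.5) and (3.6) divide the error by $f$. The third lemma makes the error vanish along with the function.

**(3.9) Lemma.** *Let $F\ge0$ on a compact interval $I$, and suppose that $|F^{(d)}(x)-F^{(d)}(y)|\le K|x-y|^\theta$ there, where $\gamma=d+\theta$ as above. Then some real polynomial $P$ of degree at most $d$ satisfies*

$$|F-P|\le\min\{F,\ K|I|^\gamma\}\quad\text{on }I.$$

**Proof.** Put $\epsilon=K|I|^\gamma$. The requirement at a single point defines a closed convex set of polynomials in a space of dimension $d+1$. The requirements at $d+1$ distinct points define a compact set. By Helly's theorem, it is enough to meet the requirements at any given points $x_0<\dots<x_{d+1}$.

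If $F\le\epsilon$ at all these points, take $P=0$. Otherwise choose $\nu$ with $F(x_\nu)>\epsilon$, and let $P$ interpolate $F$ at the other $d+1$ points. Put $\Delta=x_{d+1}-x_0$. By the mean value theorem for divided differences, there are $\xi,\xi'\in[x_0,x_{d+1}]$ with

$$|F[x_0,\dots,x_{d+1}]|=\frac{|F^{(d)}(\xi)-F^{(d)}(\xi')|}{d!\,\Delta}\le K\Delta^{\theta-1}.$$

The interpolation error formula gives $|F(x_\nu)-P(x_\nu)|\le K\Delta^{\theta-1}\Delta^{d+1}\le\epsilon$, as required. ∎

**Proof of (3.2).** Choose a smooth $0\le\chi\le1$ on $\mathbb T$ which equals one near the zeros of $f$ and is supported where $f$ is $C^\gamma$. If there are no zeros, take $\chi=0$. Write

$$f=F_1+F_2,\qquad F_1=\chi f,\qquad F_2=(1-\chi)f.$$

Then $F_1\in C^\gamma(\mathbb T)$ and $0\le F_1\le f$. There is $0<\sigma<1$ such that $f\ge c$ within distance $2\sigma$ of the support of $F_2$. Since $\chi$ is smooth, $|\hat F_2(y)|\le C(1+|y|)^{-\alpha}$.

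Let $L\ge L_0$ be an integer, where $L_0$ is a large constant, and take $B$ and $\omega_j$ from (3.7). We claim that

$$\sum_{j\notin B}\|e_jF_1\|_S^2\le C|S|L^{-\gamma},\tag{3.10}$$

$$\sum_{j\notin B}\|e_jF_2\|_S^2\le C|S|L^{1-2\alpha}.\tag{3.11}$$

Granting these, and recalling that $1/\kappa=\min\{2\alpha,1+\gamma\}$, we obtain

$$\#\{j:V_j(S)>u\}\le2\pi L|S|+Cu^{-1}|S|L^{1-1/\kappa}.$$

The choice $L=\max\{L_0,\lceil u^{-\kappa}\rceil\}$ then gives (3.2).

**Proof of (3.10).** Fix a smooth $\phi$, supported in $[-2\pi,2\pi]$, with $\sum_{\nu\in\mathbb Z}\phi(t-2\pi\nu)=1$. For $j\notin B$, define on the real line

$$\psi_j=\phi(L\,\cdot)*\omega_j*\cdots*\omega_j,$$

with $d+1$ factors $\omega_j$. Put $D=2\pi+d+1$ and $\xi_\nu=2\pi\nu/L$. Then $\psi_j$ is smooth and supported in $[-D/L,D/L]$, and $|\psi_j'|\le CL$. Since $\Omega_j(0)=1$,

$$\sum_{\nu\in\mathbb Z}\psi_j(\lambda-\xi_\nu)=1.\tag{3.12}$$

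The Fourier transform of $\psi_j$ contains the factor $\Omega_j^{d+1}$, so it vanishes to order at least $d+1$ at each point of $S-j$. Hence, for $q\in E_S$ and every polynomial $P$ of degree at most $d$,

$$\int_{\mathbb R}e_j(\lambda)\bar q(\lambda)P(\lambda)\,\psi_j(\lambda-\xi_\nu)\,d\lambda=0.\tag{3.13}$$

For $1\le\nu\le L$, let $P_\nu$ be the polynomial given by (3.9) for $F_1$ on $[\xi_\nu-D/L,\xi_\nu+D/L]$. By periodicity, (3.12) and (3.13),

$$\int e_jF_1\bar q\,dm=\frac1{2\pi}\sum_{\nu=1}^L\int_{\mathbb R}e_j\bar q\,(F_1-P_\nu)\,\psi_j(\lambda-\xi_\nu)\,d\lambda.$$

To use (3.6), we must separate out the dependence of $\psi_j$ on $j$. For $|t|\le D/L$ set

$$G_t=\sum_{\nu=1}^L(F_1-P_\nu)\,\mathbf 1_{[\xi_\nu+t,\ \xi_\nu+D/L]},$$

regarding each term as a function on an arc of $\mathbb T$. The function $G_t$ does not depend on $j$. The arcs have bounded overlap, so $|G_t|\le C\min\{f,L^{-\gamma}\}$. Therefore

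$$|G_t|^2\le CL^{-\gamma}f.\tag{3.14}$$

Substituting $\psi_j(y)=\int_{-D/L}^y\psi_j'(t)\,dt$ for $|y|\le D/L$, we get

$$\int e_jF_1\bar q\,dm=\int_{-D/L}^{D/L}\psi_j'(t)\left(\int e_jG_t\bar q\,dm\right)dt.$$

Take the supremum over $q$ and apply Cauchy–Schwarz in $t$:

$$\|e_jF_1\|_S^2\le CL\int_{-D/L}^{D/L}\|e_jG_t\|_S^2\,dt.$$

Summing over $j\notin B$ and using (3.6) with (3.14) proves (3.10).

**Proof of (3.11).** Let $N=\lceil\alpha\rceil$, and take $U$ from (3.8). For $j\notin B$, define $H_j\in L^2(\mathbb T)$ by

$$\hat H_j(x)=\hat F_2(x-j)\,\{1-\Omega_j(x-j)\}^N\,\hat U(x),\qquad x\in\mathbb Z.$$

On $S$ the last two factors equal one, so $\|H_j\|_S=\|e_jF_2\|_S$. Products of Fourier coefficients correspond to convolutions, so $H_j$ is supported within distance $N/L+\sigma\le2\sigma$ of the support of $F_2$. There $f\ge c$, and (3.5) gives

$$\|e_jF_2\|_S^2\le C\sum_x|\hat H_j(x)|^2.$$

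By (3.7),

$$|1-\Omega_j(y)|=\left|\int\omega_j(\lambda)(1-e^{-iy\lambda})\,d\lambda\right|\le4\min\{1,|y|/L\}.$$

Since $N\ge\alpha$, it follows that

$$|\hat H_j(x)|\le C\max\{L,|x-j|\}^{-\alpha}\,|\hat U(x)|.$$

Square, and sum first over $j$ and then over $x$. By (3.8), the result is at most

$$CL^{1-2\alpha}\sum_x|\hat U(x)|^2\le C|S|L^{1-2\alpha}.$$

This is (3.11), and the theorem is proved. ∎

**Proof of (1.1).** The upper bound in (i) is (2.5). For $0<\gamma<\alpha-1$ we have $\sum_j|j|^\gamma|r_j|<\infty$, so $f\in C^\gamma$. Letting $\gamma\uparrow\alpha-1$ in (3.3) gives the lower bound in (i).

If $r_j$ is nonincreasing for $j\ge0$, then $r_j\ge0$, so $f(0)\ge1$. For $0<\gamma<\alpha$, telescoping over dyadic blocks gives

$$\sum_j|j|^\gamma|r_j-r_{j-1}|\le C+C\sum_{k\ge0}2^{k\gamma}r_{2^k}<\infty.$$

Thus $(1-e^{i\lambda})f(\lambda)$ is of class $C^\gamma$. As $0$ is not a zero of $f$, the density is $C^\gamma$ near its zeros. Letting $\gamma\uparrow\alpha$ gives the lower bound in (ii).

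For the sequence of Theorem (2.3), apply (3.3) with $\gamma=\beta-1$. Together with (2.3)(c), this gives, for large $n$,

$$c_p\,n(\log n)^{-1/\beta}\le Q_n(p)\le n(\log\log n)^{15}(\log n)^{-1/\beta}.$$

Its exponent is therefore $1/\beta$. The ranges $\alpha\le\beta\le2\alpha$ and $\alpha+1\le\beta\le2\alpha$ supply all the exponents claimed in (i) and (ii).

The first assertion of (iii) follows from (2.5) and (3.3). For the second, given $\gamma<2\alpha-1$, use the sequence with $\beta=\max\{\alpha,1+\gamma\}<2\alpha$. ∎

We remark that adding independent white noise of any positive variance to one of these sequences, and normalizing, makes $f$ positive. By (iii), the exponent of the new sequence is $1/(2\alpha)$, although its correlations at nonzero lags have only been multiplied by a constant. We have not tried to optimize the power of $\log\log n$ in (2.3), and we do not claim that every sequence in (1.1) has an exponent.
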